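# A Square-Root Law For Set Valued Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued predictor is robust if it meets a recall target for every label on most unseen domains. When the domains are unrestricted, the VC-dimension of this criterion is known to be finite for linear predictors on the line and infinite in the plane. We ask how large it is for an arbitrary class. Let $w$ be the largest number of pairwise incomparable acceptance regions that all contain one point and all avoid another. For a fixed recall target and label set, we prove that the dimension lies between $c\sqrt{\log w}$ and $C\log w$, and that both orders are attained for every $w$. The same range governs the number of training domains needed by any learner that must respect a set-size budget. The lower bound rests on a Ramsey-type theorem for antichains. Its sharpness comes from a set of $w$ Boolean vectors on which at most $O(\sqrt{\log w})$ halfspaces can realize all sign patterns.

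## 1 Introduction

Predictive models are often trained on data from a few sources and then deployed on many others. A diagnostic system, for example, is fitted to records from some hospitals and used in hospitals it has never seen. Good average performance is not enough there, because a missed disease at one site is not repaired by success at another. Each additional site is also costly to recruit, so it matters how many are needed.

Tsibulsky et al. (2025) approach this Domain Generalization (DG) problem with predictors that output a set of labels. They count a domain as a success when every label reaches a prescribed recall, and they show that a VC-dimension over domains controls uniform convergence of the success rate. For linear predictors this dimension is at most $2|\mathcal Y|$ on the line and infinite in the plane. They then restore finiteness by assuming Gaussian domains.

We keep the domains unrestricted and vary the class instead. Nested predictors are cheap, since their recalls are ordered in the same way in every domain. For $w$ incomparable predictors, the union bound asks for about $\log w$ domains. An adversary who may place mass anywhere looks strong enough to force this cost. This suggests a question: **with no assumption on the domains, can a class ever beat the union bound, and by how much?** We show that it can, and that the largest possible saving is exactly a square root.

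The paper is organized as follows.

In **Section 2** we describe the setting and the closest earlier work.

In **Section 3** we bound the domain-level VC-dimension of every class from both sides, and show that neither bound can be improved in its dependence on $w$.

In **Section 4** we extend the lower bound to all learners with a set-size budget, and determine the cost of a small slack for every VC class.

## 2 Set Valued Learning With Unrestricted Domains

### 2.1 Problem Setting

Let $\mathcal X$ be a feature space and $\mathcal Y=[K]$ a label set, with $K\ge2$. A domain $e$ is any distribution on $\mathcal X\times\mathcal Y$ that gives each label positive probability. We write $P_{e,y}$ for the law of $X$ given $Y=y$. Domains are drawn independently from an unknown distribution.

Fix a nonempty class $\mathcal F$ of measurable subsets of $\mathcal X$, called regions. A predictor $h\in\mathcal H=\mathcal F^K$ chooses one region $F_y$ per label and outputs $h(x)=\{y:x\in F_y\}$.

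An *antichain* is a family in which no set contains another. The *trace* of $F$ on $Z$ is $F\cap Z$. Logarithms are in base 2, and $c,C$ denote positive absolute constants. Learning upper bounds assume the usual measurability conditions. All lower bounds use finitely supported domains.

### 2.2 Learning Objective

Fix $\gamma\in(0,1)$ and put $\tau=1-\gamma$. The recall loss is
$$\mathcal L(h,e)=\max_y\,\big(1-P_{e,y}(F_y)\big),$$
and $h$ *fails* on $e$ if $\mathcal L(h,e)\ge\gamma$. A finite set of domains is *shattered* if each of its subsets is the exact failure set of some $h\in\mathcal H$. Let $V$ be the supremum of the sizes of shattered sets. Uniform convergence of failure rates to accuracy $\epsilon$, with confidence $1-\delta$, takes $\Theta((V+\log(1/\delta))/\epsilon^2)$ domains (Tsibulsky et al., 2025, Theorem 3.4).

### 2.3 Related Work

Success on most random domains is also the goal of Eastwood et al. (2022). The closest quantitative work is Dwork et al. (2025). They separate success from failure by a margin $\alpha$, bound the resulting dimension by $O(d\log(1/\alpha))$ for classes of VC-dimension $d$, and construct a class that attains this bound. Ben Yaacov (2009) and Anderson and Benedikt (2025) likewise control averages of VC classes at positive scales. These bounds diverge as the margin vanishes. Raman et al. (2023) show that thresholding a probability also obstructs proper robust learning of VC classes.

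Our width is a two-point version of the one behind Knill's (1994) locally wide families. The upper bound adapts Lomonosov's count of cross-free families, as presented by Kupavskii et al. (2017).

Every large set system has a large star, co-star or chain as a trace (Ding et al., 1996; Balogh and Bollobás, 2005), of polynomial size when the VC-dimension is fixed (Hons, 2025). A chain does not help to shatter domains, so we need a different structure. We find it through the block-substitution approach of Erdős and Hajnal (1989) and Nguyen et al. (2023). We also use the link between stars and teaching sets from Hanneke and Yang (2015).

Our construction is guided by the stability of a single halfspace under noise (Peres, 2004) and under random restrictions (Kane and Williams, 2016). Here many halfspaces must be controlled together, including sign patterns that occur only once.

## 3 Generalization Bounds

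### 3.1 Local Width - Definition and Bounds

For any family $\mathcal F$, write $\mathcal F_{x,x'}=\{F\in\mathcal F:x\in F,\ x'\notin F\}$.

**Definition 3.1 (Local Width).** The local width $w$ of $\mathcal F$ is the supremum, over $x,x'\in\mathcal X$, of the sizes of antichains in $\mathcal F_{x,x'}$.

Half-lines, the level sets of one score, and the cells of a hierarchical partition all have $w\le1$. Halfspaces with $J$ allowed normal directions have $w\le J$. Intervals and half-planes have $w=\infty$.

**Theorem 3.2.** *If $2\le w\le\infty$, then*
$$\frac{\sqrt{\log w}}{90}\ \le\ \frac VK\ \le\ \log w+C\log\frac{K\log w}{\gamma\tau}.$$
*If $w<2$, the upper bound holds with $w$ replaced by $2$.*

The proof is in Appendix A.1. In particular, $V$ is finite exactly when $w$ is, which accounts for the difference between the line and the plane. The upper bound is asymptotically attained by the $w$ regions $\{x,z_1\},\dots,\{x,z_w\}$ in a space with one further point. For this class the proof gives $V\ge K\lfloor\log w\rfloor$.

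### 3.2 Shattering By Free Families

The lower bound looks for regions whose recalls can be set independently of each other.

**Definition 3.3 (Free Family).** Sets $F_1,\dots,F_k$ are *free on $Z$* if, for every $u\in\mathbb R^k$, some finitely supported nonnegative measure $\lambda$ on $Z$ makes $\lambda(F_i)-u_i$ independent of $i$. We then say that $\lambda$ *realizes* $u$. When $Z$ is the whole ground set, we just say *free*.

We use three examples.

- A *star* has points $z_i$ with $z_i\in F_j\iff i=j$.
- A *co-star* has points $z_i$ with $z_i\notin F_j\iff i=j$.
- Suppose the traces on a finite set $Z$ have linearly independent indicator vectors, and receive equal mass from a measure $\lambda_0$ whose support is exactly $Z$. Then the sets are free on $Z$: solve for a signed measure and add a large multiple of $\lambda_0$.

**Theorem 3.4.** *Let $n\ge13$. Every antichain with $2^{40n^2}$ members either has VC-dimension greater than $n$ or contains a free family of size $2^n$.*

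The proof is in Appendix A.2. Either outcome lets each label shatter $n$ domains.

### 3.3 Failure To Shatter By A Wide Class

The square root in Theorem 3.2 cannot be removed.

**Theorem 3.5.** *For every integer $w\ge2$, there are $w$ vertices of a Boolean cube on which no family of more than $C\sqrt{\log w}$ affine halfspaces realizes all sign patterns. Moreover, there is a class of local width $w$ such that, for every $\gamma$,*
$$V\le CK\log K\,\sqrt{\log w}.$$

The proof is in Appendix A.3. The vertices are the leaves of a tree of nested random subcubes. The tree branches widely at every level, but for any given tuple of halfspaces only a few of its nodes matter.

Thus, for fixed $K$ and $\gamma$, the smallest value of $V$ among classes of local width $w$ is $\Theta(\sqrt{\log w})$, and the largest is $\Theta(\log w)$. Two limitations remain. The extremal class is not explicit, and we do not know whether the factor $\log K$ is needed.

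## 4 Learning Under A Set Size Budget

A large $V$ does not by itself rule out learning. Outputting every label always meets the recall target, so a lower bound for general learners has to involve set size.

Let $Q$ be the feature distribution pooled over random domains, and define the size of $h$ as $\mathbb E_Q|h(X)|$. A learner with slack $\alpha\ge0$ receives $Q$, a budget $\beta$, and the exact distributions of $m$ training domains. It is promised that some $h^*\in\mathcal H$ of size at most $\beta$ has loss below $\gamma-\alpha$ on almost every domain. It may output any set-valued predictor, including one outside $\mathcal H$. With probability at least $7/8$, the output must have size at most $\beta+\alpha$ and fail on at most $1/8$ of the domains. Let $m(\alpha)$ be the least $m$ for which this is possible.

**Theorem 4.1.**

*(a) If $w\ge1$, then $c\sqrt{\log w}-C\le m(0)\le C(V+1)$.*

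*(b) If $w=\infty$, then $m(\alpha)\ge\frac12\log(1/\alpha)-O_\gamma(1)$ as $\alpha\to0$.*

*(c) If $\mathcal F$ has VC-dimension $1\le d<\infty$ and $0<\alpha<1$, then $m(\alpha)\le CdK\log(dK/\alpha)$.*

The proof is in Appendix A.4. Together with Theorem 3.5, part (a) shows that the square-root law is sharp for learning as well. Parts (a)–(c) leave a VC class only two possibilities as the slack vanishes: $m(\alpha)$ stays bounded, or it is $\Theta(\log(1/\alpha))$. The logarithmic growth that Dwork et al. exhibit for a specially built class therefore occurs here for every VC class of infinite local width, including intervals and half-planes.

## Impact Statement

This work is theoretical. Its lower bounds concern worst-case domains, and do not predict failure on any particular dataset.

## A Proofs Of The Theorems

We use the Sauer–Shelah lemma throughout. A family of VC-dimension at most $d$ has at most $\sum_{i\le d}\binom ni\le(n+1)^d$ traces on $n$ points, and at most $(en/d)^d$ when $n\ge d\ge1$.

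### A.1 Proof of Theorem 3.2

**Upper bound.** Replace $w$ by $\max(w,2)$. Fix probability measures $P_1,\dots,P_n$ with average $\bar P$. Call $\{i:P_i(F)\le\tau\}$ the failure set of a region $F$.

For $0<j<n$, choose one region for each failure set of size $j$ that occurs. The chosen regions form an antichain, because enlarging a region can only shrink its failure set. Each of them satisfies
$$\bar P(F)\ge\tau(n-j)/n,\qquad \bar P(\mathcal X\setminus F)\ge\gamma j/n.$$
For independent $x,x'\sim\bar P$, each therefore lies in $\mathcal F_{x,x'}$ with probability at least $\gamma\tau(n-1)/n^2$. At most $w$ of them lie there at once. Summing over $j$, the number of failure sets is at most
$$2+\frac{wn^2}{\gamma\tau}\le \frac{2wn^2}{\gamma\tau}.$$

The failure set of a predictor is the union of those of its $K$ regions. Shattering $n$ domains thus forces $2^{n/K}\le2wn^2/(\gamma\tau)$. Solving for $n/K$ gives the stated bound.

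**Lower bound.** We first turn free families into distributions.

**Lemma A.1.** *Let $F_1,\dots,F_k\in\mathcal F_{x,x'}$, with $k\ge2$. Suppose that each signed standard basis vector of $\mathbb R^k$ is realized by a measure of mass at most $\Lambda$. Let $\tau'\in(0,1)$ and $\eta=\min(\tau',1-\tau')/(k\Lambda)$. Then there are probability measures $P_\sigma$, for $\sigma\in\{\pm1\}^k$, such that $P_\sigma(F_i)=\tau'+\eta\sigma_i$ and $P_\sigma+P_{-\sigma}$ does not depend on $\sigma$.*

*Proof.* Take measures with $\lambda_i^\pm(F_j)=c_i^\pm\pm\mathbb 1[i=j]$. Since $k\ge2$, we have $0\le c_i^\pm\le\Lambda$. Form $Q_i^\pm$ from $k\eta\lambda_i^\pm$ by adding mass $\tau'-k\eta c_i^\pm$ at $x$, and then enough mass at $x'$ to make the total one. Both added masses are nonnegative by the choice of $\eta$. Now $Q_i^\pm(F_j)=\tau'\pm k\eta\mathbb 1[i=j]$, so $P_\sigma=\frac1k\sum_iQ_i^{\sigma_i}$ works. ∎

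Suppose that $\mathcal F_{x,x'}$ contains a free family of size $2^n$. Index it by the subsets of $[n]$. Lemma A.1 with $\tau'=\tau$ gives $P_1,\dots,P_n$ on which these regions have all $2^n$ failure sets. If instead $\mathcal F_{x,x'}$ shatters $n$ points, point masses do the same.

In either case, let the domain $e_{y,i}$ have conditional law $P_i$ for label $y$, and the point mass at $x$ for every other label. Regions in $\mathcal F_{x,x'}$ never fail on that point mass. These $Kn$ domains are therefore shattered.

We may assume that $V$ is finite. Theorem 3.4 with $n=\lfloor V/K\rfloor+13$ now gives $\log w<40(V/K+13)^2$. Two incomparable sets form a star, so $w\ge2$ also gives $V/K\ge1$. Hence $\sqrt{\log w}<14\sqrt{40}\,V/K<90V/K$. ∎

### A.2 Proof of Theorem 3.4

Put $s=2^n$. We prove the following by induction on $|\mathcal A|$, over all ground sets.

**Claim.** *Let $\mathcal A$ be a nonempty antichain with $|\mathcal A|<2^s$, with VC-dimension at most $n$, and with no free subfamily of size $s$. Then $\mathcal A$ has a free subfamily of size at least $|\mathcal A|^{1/(40n)}$.*

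Since $40n^2<s$, a counterexample to the theorem would contradict the Claim. If $|\mathcal A|\le s^{40}$, one or two members suffice. Assume from now on that $|\mathcal A|>s^{40}$.

**Step 1: Small witnesses.** Let $F\in\mathcal A$. Suppose that a finite point set meets $F\setminus G$ for every $G$ in some subfamily of $\mathcal A$. In a minimal subset with this property, each point is the only one serving some $G$. These sets $G$ form a co-star, so the minimal subset has fewer than $s$ points.

The same holds for the differences $G\setminus F$, with a star in place of the co-star. For every $F$ we may therefore fix a set $T(F)$ of fewer than $s$ points that is disjoint from $F$ and meets every other member of $\mathcal A$.

**Step 2: Two opposite points.** We show that every $\mathcal C\subseteq\mathcal A$ with $|\mathcal C|\ge2$ has points $p,q$ with
$$|\mathcal C_{p,q}|,\ |\mathcal C_{q,p}|\ \ge\ \frac{|\mathcal C|}{64s^4}.\tag{1}$$
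If $|\mathcal C|\le64s^4$, any two members supply such points.

Otherwise, sample $4s$ distinct members in random order. For a sampled $F$, the union of the sets $T(G)$ over the other sampled $G$ meets each of the differences $F\setminus G$. By Step 1, fewer than $s$ of those sets $T(G)$ already suffice. Call their owners the helpers of $F$, and choose them using only the unordered sample.

Let $F,F'$ be the last two sampled members. With probability at least $1/2$, neither is a helper of the other. In that case the union $U$ of the sets $T(G)$ over the first $4s-2$ members meets both $F\setminus F'$ and $F'\setminus F$.

Fix the first $4s-2$ members so that this last event has conditional probability at least $1/2$. Since $|U|\le4s^2$, some pair $p,q\in U$ satisfies $F\in\mathcal C_{p,q}$ and $F'\in\mathcal C_{q,p}$ with probability at least $1/(32s^4)$. Each of $F,F'$ is uniform on at least $|\mathcal C|/2$ members, which proves (1).

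**Step 3: An extremal subfamily.** Call $(\mathcal B,Z)$ *level* if $\mathcal B\subseteq\mathcal A$, the set $Z$ is finite, and some measure with support exactly $Z$ is constant on $\mathcal B$. Its *cells* are the classes of members of $\mathcal B$ with equal trace on $Z$. Choose a level pair that maximizes
$$\Psi=\sum_{\text{cells }\mathcal C}\sqrt{|\mathcal C|}.$$
The pair $(\mathcal A,\emptyset)$ shows that $\Psi\ge\sqrt{|\mathcal A|}$.

Write $\mathcal C(F)$ for the cell of $F$. Define a probability measure on $\mathcal B$ by $\mu(F)=1/(\Psi\sqrt{|\mathcal C(F)|})$. Every cell satisfies
$$|\mathcal C|=\mu(\mathcal C)^2\Psi^2\ge\mu(\mathcal C)^2|\mathcal A|.\tag{2}$$

For a finite point set $W$, let $\mathcal C_W(F)$ consist of the members of $\mathcal B$ that agree with $F$ on $Z\cup W$. Split $\mathcal B$ according to the value of $|F\cap W|$. Each of the at most $|W|+1$ parts forms a level pair with $Z\cup W$, as we see by adding counting measure on $W$. Maximality gives $\sum_{F\in\mathcal B}|\mathcal C_W(F)|^{-1/2}\le(|W|+1)\Psi$. Equivalently,
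$$\mathbb E_{F\sim\mu}\sqrt{|\mathcal C(F)|/|\mathcal C_W(F)|}\le|W|+1.\tag{3}$$

**Step 4: A free family of representatives.** Group the cells by $\lfloor\log|\mathcal C|\rfloor$. There are at most $s$ groups, so one has $\mu$-mass at least $1/s$. Say it contains $N$ cells. Each of them has mass at least $1/(2sN)$, and carries at most a $2/N$ fraction of the group's mass.

We now define a number $k$, families $\mathcal B_1,\dots,\mathcal B_k$, and a point set $Z'$. In both cases below, $\mu_i$ is $\mu$ conditioned on $\mathcal B_i$, and $G_i\sim\mu_i$ are independent.

- *If $N<16s$*, take a cell $\mathcal C$ of the group. It has mass at least $1/(32s^2)$, so $|\mathcal C|\ge2$ by (2). Using (1), put $k=2$, $\mathcal B_1=\mathcal C_{p,q}$, $\mathcal B_2=\mathcal C_{q,p}$ and $Z'=\{p,q\}$. Then $G_1,G_2$ form a star on $Z'$.
- *If $N\ge16s$*, let $k\ge2$ be the largest integer with $8k^{n+1}\le N$. Let every $\mathcal B_i$ be the union of the cells in the group, and put $Z'=\emptyset$. Vectors in a subspace of $\mathbb R^Z$ of dimension less than $k$ are determined by fewer than $k$ coordinates. By Sauer–Shelah, such a subspace contains at most $k^n$ traces. The traces of $G_1,\dots,G_k$ are therefore linearly dependent with probability at most $2k^{n+1}/N\le1/4$. When they are independent, the $G_i$ are free on $Z$.

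In both cases, $G_1,\dots,G_k$ are free on $Z\cup Z'$ with probability at least $3/4$. In particular $k<s$. We also have $\mu(\mathcal B_i)\ge s^{-7}$ and $N\le k^{3n}$.

**Step 5: Separating the blocks.** Independently of the $G_i$, draw $t=16s^3$ independent samples from each $\mu_i$. Let $W$ be the union of $Z'$ and the sets $T(F)$ over all these samples. Then $|W|+1\le16s^5$. Put $\mathcal D_i=\mathcal C_W(G_i)$.

By (3) and Markov's inequality,
$$\Pr\big[|\mathcal D_i|<s^{-28}|\mathcal C(G_i)|\big]\le\frac{16s^5\cdot s^7}{s^{14}}\le\frac1{4s}.\tag{4}$$

Say that $F$ *splits* $\mathcal D_j$ if the members of $\mathcal D_j$ do not all agree on $T(F)$. Fix $i\ne j$, and let $F_0$ be uniform in $\mathcal D_i$. For any value of $W$, the measure $\mu_i$ is constant on each class $\mathcal C_W(\cdot)$. So $F_0$ has law $\mu_i$ and is independent of $G_j$ and of the samples.

Let $F_1,\dots,F_t$ be the samples from $\mu_i$. Call $l\in\{0,\dots,t\}$ *exposed* if some $H_l\in\mathcal A$ differs from $G_j$ at a point $z_l\in T(F_l)$, but agrees with $G_j$ on every $T(F_{l'})$ with $l'\ne l$. The sets $H_l$ with $z_l\notin G_j$ form a star, and those with $z_l\in G_j$ form a co-star. Hence fewer than $2s$ indices are exposed.

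If $F_0$ splits $\mathcal D_j$, then $0$ is exposed. By exchangeability, this has probability at most $2s/t=1/(8s^2)$. Sum over $j$ and apply Markov's inequality. Except with probability $1/(4s)$, at least half of the members of $\mathcal D_i$ split no other $\mathcal D_j$. Let $\mathcal A_i$ consist of the members that split no other $\mathcal D_j$.

These exceptional events, those in (4), and the one in Step 4 have total probability at most $3/4$. Fix an outcome that avoids them all. The $G_i$ have distinct traces on $Z\cup Z'$, so the blocks $\mathcal A_i$ are disjoint. By (2),
$$|\mathcal A_i|\ge\frac{|\mathcal A|}{8s^{30}N^2}\ge|\mathcal A|\,k^{-40n}.$$

**Step 6: Assembling the blocks.** Put $Z_i=\bigcup_{F\in\mathcal A_i}T(F)$. The traces of $\mathcal A_i$ on $Z_i$ form an antichain of size $|\mathcal A_i|<|\mathcal A|$, and they inherit the hypotheses of the Claim. By induction, some $\mathcal G_i\subseteq\mathcal A_i$ with $|\mathcal G_i|\ge|\mathcal A|^{1/(40n)}/k$ is free on $Z_i$.

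We check that $\bigcup_i\mathcal G_i$ is free. Given a target vector $u$, realize its restriction to $\mathcal G_i$ by a measure $\lambda_i$ on $Z_i$. By Step 5, $\lambda_i$ is constant on every other block. So there are constants $c_i$ with
$$\textstyle\sum_j\lambda_j(F)=u_F+c_i\qquad\text{for all }F\in\mathcal G_i.$$
Every member of $\mathcal G_i$ agrees with $G_i$ on $Z\cup Z'$, where the $G_i$ are free. Adding a measure there that realizes $(-c_i)_i$ realizes $u$. This proves the Claim. ∎

### A.3 Proof of Theorem 3.5

We use two known facts.

- For $r\ge2$, there are at most $2^{r^2}$ affine threshold functions on $\{\pm1\}^r$ (Cover, 1965).
- Let $M$ have $k$ orthonormal rows. Let $\xi$ have i.i.d. coordinates in $[-1,1]$, with mean zero and variance at least $3/4$. Then for every $\theta$,
$$\Pr\big[\|M\xi-\theta\|_2\le\sqrt k/3\big]\le2e^{-ck}.\tag{5}$$
This is a special case of Rudelson and Vershynin (2013, Corollary 2.4).

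**Construction.** Let $b$ be a sufficiently large integer, $B=2^b$ and $r=8^b$. Take the full $B$-ary tree of depth $b$. Each node $v$ carries a vector $z_v\in\{0,\pm1\}^r$, whose set of zero coordinates is $R_v$. The root carries $0$.

A child copies the vector of its parent. Each zero coordinate then independently stays zero with probability $1/4$, and otherwise receives a uniform sign. At a leaf, every remaining zero receives a uniform sign. The *history* of a node is the list of random choices along its path from the root.

Two leaves differ in each coordinate independently, with probability at least $4^{-b}$. So all $2^{b^2}$ leaf vectors are distinct, except with probability at most $2^{2b^2}e^{-2^b}=o(1)$.

Represent each threshold function as the sign of a fixed affine function with no zeros on the cube. Let $k=C_0b$ for a large integer constant $C_0$, and fix a $k$-tuple $\phi(z)=Az-\theta$ of these functions. If $o\ne0$ and $\langle o,\phi\rangle\ge0$ on a set of vertices, then that set misses a sign pattern of $\phi$, namely any pattern opposite to the signs of $o$.

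**Step 1: Alarms.** Fix an internal node $a$, a child $u$ of $a$, and a downward path $u=u_0,u_1,\dots$ to a leaf. We define an event called an *$a$-alarm* at each $u_i$. It will be determined by the history of $u_i$, and will have two properties.

(i) Given the history of $a$, an alarm has probability at most $e^{-4b}$ at $u_0$, and at most $e^{-4ib}$ at $u_i$ for $i\ge1$.

(ii) The leaves reached from $u$ by paths with no $a$-alarm miss a sign pattern of $\phi$.

Let $A_a$ consist of the columns of $A$ indexed by $R_a$. If $A_a$ has rank less than $k$, raise no alarms. Some $o\ne0$ then makes $\langle o,\phi\rangle$ constant below $a$, and (ii) follows using $o$ or $-o$.

Otherwise put $\Sigma=A_aA_a^{\top}$ and $g=\Sigma^{-1/2}\phi(z_u)$. Raise an alarm at $u_0$ if $\|g\|_2\le16\sqrt b$, and in that case raise none further down. The matrix $\Sigma^{-1/2}A_a$ has orthonormal rows, so (5) gives (i) at $u_0$ when $C_0$ is large.

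If there is no alarm at $u_0$, put $o=\Sigma^{-1/2}g/\|g\|_2$. Let $\zeta$ be the restriction of $-A^\top o$ to $R_u$. Then $\|\zeta\|_2\le1$, and every leaf vector $z$ below $u$ satisfies
$$\langle o,\phi(z)\rangle=\|g\|_2-\sum_{j\in R_u}\zeta_jz_j.\tag{6}$$

For $j\in R_u$, let $t_j\ge1$ be the step of the path at which $j$ receives its sign $z_j$. For $i\ge1$, put $J_i=\{j\in R_u:|\zeta_j|\le2^{-i}/\sqrt b\}$ and
$$X_i=\sum_{j\in J_i}\zeta_jz_j\mathbb 1[t_j=i]+\sum_{j\in J_i\setminus J_{i+1}}|\zeta_j|\,\mathbb 1[t_j>i].$$
Raise an alarm at $u_i$ if $X_i>(6+4i)2^{-i}\sqrt b$.

To prove (i), condition on the history of $u$. The contributions of different coordinates to $X_i$ are independent, and each is at most $2^{-i}/\sqrt b$ in absolute value. Since $\Pr[t_j\ge i]\le4^{1-i}$, their second moments sum to at most $4^{1-i}$. Also $\sum_{j\notin J_{i+1}}|\zeta_j|\le2^{i+1}\sqrt b$, so $\mathbb EX_i\le2^{1-i}\sqrt b$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ now gives
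$$\mathbb E\exp(2^i\sqrt b\,X_i)\le e^{2b+4b}.$$
Markov's inequality yields (i).

To prove (ii), note that the coordinates outside $J_1$ contribute at most $2\sqrt b$ to the sum in (6). A coordinate $j\in J_1$ is counted exactly in $X_{t_j}$ if $j\in J_{t_j}$. Otherwise it is counted in absolute value in one earlier $X_i$. On a path with no alarm, the sum in (6) is therefore at most
$$2\sqrt b+\sum_{i\ge1}(6+4i)2^{-i}\sqrt b=16\sqrt b.$$
So (6) is positive. Since $o$ depends only on the history of $u$, this proves (ii).

**Step 2: Few marked nodes.** For a proper descendant $v$ of $a$, take a downward path $v=v_0,v_1,\dots$ to a leaf and define
$$Y_v^a=\mathbb E\Big[\sum_{l\ge0}(4B)^l\,\mathbb 1[a\text{-alarm at }v_l]\ \Big|\ \text{history of }v\Big].$$
By symmetry, this does not depend on the choice of path.

Mark the root and give it weight $\omega=1$. Working downward, set $\omega_v=\min(1,Y_v^a)$, where $a$ is the nearest marked proper ancestor of $v$. Mark $v$ if $\omega_v=1$. In particular, an $a$-alarm at $v$ forces $v$ to be marked.

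If $p$ is the parent of $v$, then
$$\mathbb E[\omega_v\mid\text{history of }p]\le\frac{\omega_p}{4B}.\tag{7}$$
For unmarked $p$, this holds because $\omega_p=Y_p^a\ge4B\,\mathbb E[Y_v^a\mid\text{history of }p]$. For marked $p$, property (i) bounds the left side by $e^{-4b}+\sum_{i\ge1}(4Be^{-4b})^i$, which is at most $1/(4B)$ for large $b$.

Let $S$ be the total weight of the non-root nodes, and reveal the nodes in breadth-first order. By (7) and the inequality $e^x\le1+2x$ on $[0,1]$, each factor $\exp(\omega_v-\omega_p/(2B))$ has conditional expectation at most one. The subtracted terms sum to at most $(S+1)/2$. Hence
$$\mathbb E\,e^{(S-1)/2}\le1.$$
Except with probability $e^{-kr^2}$, at most $2kr^2+2$ nodes are marked.

There are at most $2^{kr^2}$ tuples $\phi$. We can therefore fix a tree with distinct leaf vectors in which this bound holds for every tuple.

**Step 3: Counting patterns.** Any set of marked nodes that contains the root partitions the leaves, as follows. A marked leaf forms its own part. An unmarked leaf is classified by the child of its nearest marked ancestor that leads to it. Each mark accounts for at most $B$ parts, and adding marks refines the partition. By (ii), every part of the partition for $\phi$ misses a sign pattern of $\phi$.

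Now take any $n\ge k$ threshold functions, and combine the marks of all their $\binom nk$ subtuples. On each resulting part, no $k$ of the functions realize all patterns. By Sauer–Shelah, each part shows at most $(en/k)^k$ patterns. The total number of patterns is thus at most
$$\binom nk(2kr^2+2)B\,(en/k)^k\le2^{Cb}(en/k)^{2k}.\tag{8}$$
This can reach $2^n$ only if $n=O(b)$. Choose $b=O(\sqrt{\log w})$ large enough that $2^{b^2}\ge w$, and keep $w$ of the leaves. This proves the first assertion.

For the second, let $\mathcal X=([r]\times\{\pm1\})\cup\{x,x'\}$. Give each kept vector $z$ the region
$$F_z=\{x\}\cup\{(j,z_j):j\in[r]\}.$$
These $w$ regions have equal size, contain $x$ and avoid $x'$, so the local width is $w$. For any probability measure $P$, the value $P(F_z)$ is affine in $z$. Thus (8) bounds the number of failure sets of each label. Shattering $n\ge k$ domains forces $2^{n/K}\le2^{Cb}(en/k)^{2k}$, which gives $n=O(bK\log K)$. ∎

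### A.4 Proof of Theorem 4.1

Say that the learner *errs* if its output has size greater than $\beta+\alpha$ or fails on a fresh domain. A valid learner errs with probability at most $1/4$. In both hard instances below, label $1$ has probability $1/2$ in every domain.

**Free families are hard to learn.** Suppose that Lemma A.1 applies with $k$ even, $\tau'=\tau-\alpha$ and $\eta>2\alpha$. We show that
$$m(\alpha)>\log k-8.\tag{9}$$

Let the domain $e_\sigma$ use $P_\sigma$ for label $1$ and $P_{-\sigma}$ for every other label. All these domains have the same feature distribution $Q=(P_\sigma+P_{-\sigma})/2$.

Choose $I$ and $J$ independently and uniformly from the first and second halves of $[k]$. Given them, draw domains by taking $\sigma$ uniform subject to $\sigma_I=1$ and $\sigma_J=-1$. The predictor $(F_I,F_J,\dots,F_J)$ has size $\beta=K\tau'$ and loss $\gamma+\alpha-\eta<\gamma-\alpha$. So the promise holds.

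Any predictor of size at most $\beta+\alpha$ has a region of $Q$-mass at most $\tau$. It therefore fails on at least one of $e_\sigma,e_{-\sigma}$, for every $\sigma$. If all $m+1$ training and test sign vectors were unconstrained and uniform, the learner would err with probability at least $1/2$.

Compare this with their actual law, averaged over $I$ and $J$. The two halves are independent. On each half, the likelihood ratio is an average of $k/2$ independent variables of variance $2^{m+1}-1$. By Cauchy–Schwarz, the total variation distance between the two laws is at most $\sqrt{2^{m+2}/k}$. If $m\le\log k-8$, this is at most $1/8$, and the learner errs with probability at least $3/8$. This proves (9).

**Part (a).** For the upper bound, output any predictor in $\mathcal H$ that is within budget and fails on no training domain. The promise guarantees that one exists, and uniform convergence applies.

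For the lower bound, take any $n\ge13$ with $2^{40n^2}\le w$, and apply Theorem 3.4. A free family of size $2^n$ gives $m(0)>n-8$ by (9).

Otherwise $\mathcal F$ shatters an even number $N\ge n$ of points. Choose a uniformly random half $I$ of them. A domain puts label $1$ at a uniform point of $I$, and all other labels at a uniform point of the other half. Then $Q$ is uniform, and the promise holds with $\beta=K/2$.

Suppose that $m\le N/20$. An output within budget has a region containing at most $N/2$ of the points. This region omits at least $0.4N$ points that were not seen in training. Given the training data, each of them is that label's test point with probability at least $0.9/N$. The learner errs with probability at least $0.36$, so $m(0)>n/20$.

**Part (b).** Fix an even $k$, and take a very long antichain $F_1,F_2,\dots$ in some $\mathcal F_{x,x'}$. For $i<j$, choose $p_{ij}\in F_j\setminus F_i$ and $q_{ij}\in F_i\setminus F_j$. By Ramsey's theorem for triples, pass to $k+2$ members, renumbered, such that whether $p_{ij}\in F_l$ depends only on whether $l<i$, $i<l<j$ or $l>j$, and likewise for $q_{ij}$. Let $a_1,a_2,a_3$ be the three membership bits for $p_{ij}$.

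- If $a_1=a_3$, the points $p_{i,i+1}$ give a star or a co-star.
- If $(a_1,a_2,a_3)=(1,0,0)$, the points $p_{1j}$ give a star.
- If $(a_1,a_2,a_3)=(1,1,0)$, the points $p_{i,k+2}$ give a co-star.
- Otherwise, $p_{i,i+1}\in F_l\iff l>i$.

The same argument in reverse order gives a star, a co-star, or $q_{i,i+1}\in F_l\iff l\le i$.

A star or co-star of size $k$ satisfies Lemma A.1 with $\Lambda=k$. In the remaining case, use $F_2,\dots,F_{k+1}$. Unit masses at $p_{i-1,i}$ and $q_{i,i+1}$ realize the basis vector of $F_i$. Unit masses at $p_{i,i+1}$ and $q_{i-1,i}$ realize its negative. So $\Lambda=k$ works here too.

For small $\alpha$, the condition $\eta>2\alpha$ then holds with $k=\Theta_\gamma(\alpha^{-1/2})$. Inequality (9) gives the claim.

**Part (c).** This is the standard margin argument. Output any $h\in\mathcal H$ that is within budget and has loss below $\gamma-\alpha$ on all training domains. Let $m\ge64$. If $h$ fails on more than $1/8$ of all domains, then with probability at least $1/2$ it fails on at least $m/16$ of $m$ fresh ones.

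Under any probability measure, $\mathcal F$ has an $L_1$ cover of radius $\epsilon$ and size at most $e(d+1)(2e/\epsilon)^d$ (Haussler, 1995). For each label, apply this to the average of its $2m$ conditional laws, with $\epsilon=\alpha/(4m)$. We obtain at most $(Cm/\alpha)^{dK}$ predictors that approximate every loss vector on the $2m$ domains to within $\alpha/2$.

The approximant of $h$ has loss below $\gamma-\alpha/2$ on every training domain, and at least $\gamma-\alpha/2$ on at least $m/16$ fresh ones. Swap each training domain with its fresh counterpart independently with probability $1/2$. Any fixed approximant shows such a pattern with probability at most $2^{-m/16}$.

The output therefore has failure rate above $1/8$ with probability at most $2(Cm/\alpha)^{dK}2^{-m/16}$. This is at most $1/8$ for some $m=O(dK\log(dK/\alpha))$. ∎
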